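# Separation of nonconvex sets by augmenting functions: an exact criterion and sharp bounds at a finite penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** We strengthen the separation theorem of Nedich and Ozdaglar in two ways. First, we characterize strong separation for every set in $\mathbb R^m\times\mathbb R$ that meets the vertical axis and every augmenting function that vanishes at the origin. The criterion involves one face of a convex set built from the epigraph of the augmenting function. For real-valued convex augmenting functions, and under a recession condition, the dual value is obtained by convexifying the problem over this face. Second, for convex augmenting functions that are finite near the origin, we bound from both sides the worst duality gap at each penalty parameter, over all sets with a given concave modulus of semicontinuity. In the Euclidean norm the two bounds differ by a dilation of the modulus by $1+\sqrt m$. This constant is optimal in every dimension.

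**Keywords** Augmented Lagrangian functions · Duality gap · Nonconvex separation · Penalty

## 1 Introduction

Lagrangian duality separates a point from the epigraph of the primal function by a hyperplane [14]. For a nonconvex problem there may be no such hyperplane. Rockafellar and Wets [15] use instead the surfaces
$$w=\xi-c\sigma(u)-\mu'u,$$
where the augmenting function $\sigma$ is convex, nonnegative and level-bounded. Huang and Yang [10] dispense with convexity, and Rubinov et al. [16] work with peak at zero conditions.

Nedich and Ozdaglar [11] place this theory on a separation theorem. Their set $V\subset\mathbb R^m\times\mathbb R$ extends upward and does not recede vertically downward. Their function $\sigma$ is convex and nonnegative, and it can be small only near the nonpositive orthant. They prove that $V$ is then strongly separated from every point $(0,w_0)$ outside its closure.

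Related work treats sign-changing augmenting functions [12], more general spaces [5], nonlinear augmenting penalties [18], and axiomatically defined augmented Lagrangians [7]. The sufficient conditions in these works require, in some form, that a large penalty suppress every violation of the constraints. For norm and distance penalties, Peng et al. [13] and García-Castaño and Melguizo-Padial [9] identify the least exact penalty parameter, and [13] notes that a multiplier can lower it.

We stay in finite dimensions, with the surfaces above, and address two questions that, to our knowledge, this literature leaves open.

- *Which points can a given $\sigma$ separate from a given $V$?* Proposition 1 answers this assuming only that $\sigma(0)=0$ and that $V$ meets the vertical axis. It contains the theorem of [11], and it also applies when a duality gap remains. Proposition 4 computes the dual value in primal terms for real-valued convex $\sigma$, under a recession condition.

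- *How much does a given penalty parameter achieve?* Let $\sigma$ be convex and finite near the origin. Consider the sets with primal value $w^*$ that lie above the graph of $w^*-\omega(\|u\|)$, where $\omega$ is concave and nondecreasing with $\omega(0)=0$. Proposition 2 shows that the largest gap left at parameter $c$, after optimizing $\mu$, lies between the values of
$$\sup_u\Big\{\omega(\kappa\|u\|)-\frac c2\big(\sigma(u)+\sigma(-u)\big)\Big\}$$
at $\kappa=1$ and at $\kappa=1+\sqrt m$. One multiplier achieves the upper bound for all these sets. Proposition 3 shows that $1+\sqrt m$ cannot be lowered.

Several ideas in the proofs have earlier sources. Minimal faces are the basis of facial reduction [4]. Lemma 3 is a version, for faces of unbounded sets, of Choquet's lemma on slices at an extreme point [6]. Limits of convex combinations are treated as in [2] and [15, Chap. 3], and primal descriptions of augmented duals appear for integer programs in [3]. Our second result is analogous to Steinhagen's inequality between width and inradius [17], and to the comparison of caps with Macbeath regions [8]. Its main ingredient is an inequality for vectors (Lemma 5), whose proof uses a theorem of Ball and Prodromou [1].

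Section 2 sets up the framework and Sect. 3 contains the lemmas. The separation theorems are proved in Sect. 4. Sections 5 and 6 apply them to duality and to penalty methods.

### 1.1 Notation, terminology, and basics

We write $x'y$ for the inner product, $\|x\|$ for the Euclidean norm, $u^+$ for the positive part of $u$, $e_i$ for the coordinate vectors, and $\mathbf 1$ for their sum. The recession cone $S^\infty$ consists of the limits of $\lambda_kx_k$ with $x_k\in S$, $\lambda_k\ge0$ and $\lambda_k\to0$. We use the following standard facts.

**(F1)** For $g:\mathbb R^n\to(-\infty,\infty]$, the value $(\operatorname{conv}g)(x)$ is the infimum of $\sum_i\lambda_ig(x_i)$ over the convex combinations $x=\sum_i\lambda_ix_i$ of $n+1$ points [14, Corollary 17.1.5].

**(F2)** A convex function that is finite at an interior point of its domain has a subgradient there. If $h$ is proper and convex, the supremum of its affine minorants is its lower semicontinuous hull [14, Sects. 7, 12, 23].

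**(F3)** A nonempty closed convex set $S$ satisfies $S+S^\infty=S$ [14, Sect. 8]. If $S$ contains no line, then $\|z\|\le a'z+b$ on $S$ for some $a$ and $b$. (Choose $a$ with $a'z\ge2\|z\|$ on the pointed cone $S^\infty$.)

## 2 Geometric approach

### 2.1 Geometric primal and dual problems

Throughout, $V\subset\mathbb R^m\times\mathbb R$ is a set that meets the $w$-axis, and
$$w^*=\inf_{(0,w)\in V}w,\qquad \bar w^*=\inf_{(0,w)\in\operatorname{cl}V}w.$$

**Definition 1** An *augmenting function* is any function $\sigma:\mathbb R^m\to(-\infty,\infty]$ with $\sigma(0)=0$.

The multipliers range over a subspace $M\subset\mathbb R^m$. The choice $M=\mathbb R^m$ gives augmented Lagrangian duality, and $M=\{0\}$ gives pure penalization. Put $Y=M\times[0,\infty)$ and $z(u)=(u,\sigma(u))$. For $y=(\mu,c)\in Y$, let
$$d(y)=d(\mu,c)=\inf_{(u,w)\in V}\{w+y'z(u)\},\qquad d^*=\sup_{y\in Y}d(y).$$
Points with $\sigma(u)=\infty$ are omitted from all expressions involving $z(u)$. Taking $u=0$ gives $d^*\le w^*$.

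### 2.2 Separating surfaces

We call $V$ and $(0,w_0)$ *strongly separated* if $d(y)>w_0$ for some $y\in Y$. The hypotheses of [11] are as follows.

**Assumption 1** The value $w^*$ is finite, $V+\mathbb R^{m+1}_+\subset V$, and $(0,-1)\notin V^\infty$.

**Assumption 2** The function $\sigma$ is convex and nonnegative, and $\sigma(u_k)\to0$ implies $u_k^+\to0$.

Under these assumptions, [11, Proposition 2] gives strong separation with $M=\{0\}$ whenever $(0,w_0)\notin\operatorname{cl}V$. Neither assumption is in force below unless we say so.

We associate with $\sigma$ and $M$ the sets
$$C=\operatorname{cl}\big(\operatorname{conv}(\operatorname{epi}\sigma)+(M^\perp\times\{0\})\big),\qquad N=\operatorname{cone}\big(C\cap(-C)\big),\qquad E=C\cap N.$$
Since $C\cap(-C)$ is convex and symmetric, $N$ is a subspace. A point $z\in C$ belongs to $E$ exactly when $-tz\in C$ for some $t>0$. Thus $E$ is the smallest face of $C$ containing the origin. As $C\supset M^\perp\times[0,\infty)$, we have
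$$\inf_{z\in C}y'z>-\infty\quad\Longrightarrow\quad y\in Y.\tag{1}$$
Finally, let $\rho(u)=\operatorname{dist}(z(u),E)$, and let $Y_N$ be the orthogonal projection of $Y$ onto $N$.

## 3 Preliminary results

### 3.1 Properties of the set $V$

The first lemma is essentially the case $\sigma=\|\cdot\|$ of the theorem in [11].

**Lemma 1** *Let $W\subset\mathbb R^n\times\mathbb R$ be nonempty with $(0,-1)\notin W^\infty$. Suppose that $\operatorname{cl}W$ contains no point $(0,w)$ with $w\le\xi$. Then there is $r\ge0$ such that $w+r\|u\|\ge\xi$ on $W$.*

*Proof* Otherwise there are $(u_j,w_j)\in W$ with $w_j+j\|u_j\|<\xi$. If $w_j\to w$ along a subsequence, then $u_j\to0$ along it, so $(0,w)\in\operatorname{cl}W$ with $w\le\xi$. If there is no such subsequence, then $w_j\to-\infty$ and $(u_j,w_j)/|w_j|\to(0,-1)$. Both cases are excluded. □

**Definition 2** A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

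**Lemma 2** *If $(0,-1)\notin V^\infty$, then $\bar w^*$ is finite, and $w\ge\bar w^*-\omega(\|u\|)$ on $V$ for some modulus $\omega$ that is continuous at $0$.*

*Proof* If $\bar w^*=-\infty$, then $(0,-1)\in(\operatorname{cl}V)^\infty=V^\infty$. So $\bar w^*$ is finite. For each $\epsilon>0$, Lemma 1 gives $r_\epsilon\geq0$ with $w+r_\epsilon\|u\|\ge\bar w^*-\epsilon$ on $V$. Take $\omega(t)=\inf_{\epsilon>0}(\epsilon+r_\epsilon t)$. □

### 3.2 Separation properties of augmenting functions

The face $E$ need not be exposed. Nevertheless, linear functions dominate any multiple of the distance to $E$, up to an arbitrarily small error.

**Lemma 3** *For each integer $k\ge1$ there is $y_k\in Y$ such that*
$$y_k'z\ge k\operatorname{dist}(z,E)-\frac1k\qquad\text{for all }z\in C.\tag{2}$$

*Proof* Let $S=C^\infty\cap(-C^\infty)$ and $C_0=C\cap S^\perp$. Then $C=C_0+S$, $E+S=E$, and $C_0$ contains no line. It suffices to obtain (2) on $C_0$. Indeed, projecting $y_k$ onto $S^\perp$ then gives (2) on $C$, and (1) gives $y_k\in Y$.

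Let $g=-k\operatorname{dist}(\cdot,E)$ on $C_0$ and $g=\infty$ elsewhere. By (F3),
$$\operatorname{dist}(z,E)\le\|z\|\le a'z+b\qquad\text{on }C_0,$$
so $\operatorname{conv}g$ is proper. We show that its lower semicontinuous hull is nonnegative at $0$. By (F2), $g$ then has an affine minorant $-y_k'z-1/k$, as required.

Consider convex combinations $\sum_{i=1}^{m+2}\lambda_{ij}z_{ij}$ of points of $C_0$ that tend to $0$ as $j\to\infty$. By (F1), it is enough to show that $\lambda_{ij}\operatorname{dist}(z_{ij},E)\to0$ for all $i$ along a subsequence.

Put $x_{ij}=\lambda_{ij}z_{ij}$. Since $\sum_i\|x_{ij}\|\le a'\sum_ix_{ij}+b$, we may assume that $x_{ij}\to x_i$ and $\lambda_{ij}\to\lambda_i$. Because $0\in C$, both $x_{ij}$ and $\sum_{l\ne i}x_{lj}$ lie in $C$. Hence $\pm x_i\in C$, and so $x_i\in N$.

*Case 1* $\lambda_i>0$. Then $z_{ij}\to x_i/\lambda_i\in C\cap N=E$.

*Case 2* $\lambda_i=0$. Then $x_i\in C^\infty\cap N$, so $tx_i\in E$ for all $t\geq0$. Therefore $\lambda_{ij}\operatorname{dist}(z_{ij},E)\le\|x_{ij}-x_i\|\to0$. □

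### 3.3 An inequality for vectors with zero sum

The next lemma is due to Ball and Prodromou [1]. We include a proof for completeness.

**Lemma 4** *Let $Q$ be a positive semidefinite quadratic form on a subspace $H\subset\mathbb R^n$. Then $Q(s)\ge\operatorname{tr}Q$ for some $s\in H\cap[-1,1]^n$.*

*Proof* We use induction on $l=\dim H$, the case $l=0$ being trivial. Let $\tau\ge0$ be the least eigenvalue of $Q$, with eigenvector $v$. The form $Q_0=Q-\tau\|\cdot\|^2$ is positive semidefinite on $H$, and its restriction to $H\cap v^\perp$ has trace $\operatorname{tr}Q-l\tau$. By induction, the maximum of $Q_0$ over $H\cap[-1,1]^n$ is at least this number. By convexity it is attained at a vertex $s$. At least $l$ coordinates of a vertex equal $\pm1$, so $Q(s)\ge Q_0(s)+l\tau\ge\operatorname{tr}Q$. □

We call a seminorm $|\cdot|$ *Euclidean* if $|u|=\|Tu\|$ for some matrix $T$.

**Lemma 5** *Let $|\cdot|$ be a seminorm on $\mathbb R^m$, let $n\ge2$, and let $a_1,\dots,a_n\in\mathbb R^m$ have zero sum. Let $\lambda\in\mathbb R^n_+$ with $\sum_i\lambda_i=1$, and put*
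$$P=\{s\in[-1,1]^n\mid\lambda's=0\},\qquad R=\max_{s\in P}\Big|\sum_is_ia_i\Big|.$$
*Then $\sum_i|a_i|\le nR$. If the seminorm is Euclidean, then $\sum_i|a_i|\le(1+\sqrt{n-1})R$.*

*Proof* The vector $s=e_i-\lambda_i\mathbf 1$ lies in $P$, and $\sum_js_ja_j=a_i$. This proves the first claim. For the second, we replace $a_i$ by $Ta_i$ and work with $\|\cdot\|$.

*Step 1* Let $A$ be the matrix with columns $a_i$, and let $\Pi$ be the orthogonal projection onto $\lambda^\perp$. Lemma 4, applied to $Q(s)=\|As\|^2$ on $\lambda^\perp$, bounds the Frobenius norm:
$$\|A\Pi\|_F\le R.\tag{3}$$

Choose unit vectors $b_i$ with $b_i'a_i=\|a_i\|$. Write $\sum_i\lambda_ib_i=\beta v$ with $\beta\ge0$ and $\|v\|=1$. Decompose $b_i=t_iv+\tilde b_i$ with $\tilde b_i\perp v$. Then
$$\lambda't=\beta,\qquad\sum_i\lambda_i\tilde b_i=0,\qquad\sum_i\|\tilde b_i\|^2=n-\|t\|^2.$$
Put $\theta=\max_it_i\in[\beta,1]$ and $g=t-\beta\mathbf 1$, so that $\lambda'g=0$.

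*Step 2* We find a decomposition $g=s+h$ with
$$\lambda's=\lambda'h=0,\qquad\max_i|s_i|\le\theta,\qquad\|h\|^2\le\|t\|^2-\theta^2.\tag{4}$$
Note that $g_i\le\theta$ for all $i$. Let $J=\{i\mid g_i<-\theta\}$. If $J$ is empty, take $h=0$. Otherwise, set
$$h_i=\begin{cases}g_i+\theta,&i\in J,\\ 0,&-\theta\le g_i<0,\\ \alpha g_i,&g_i\ge0.\end{cases}$$
We can choose $\alpha\in[0,1]$ so that $\lambda'h=0$, because
$$\sum_{i\in J}\lambda_i|g_i+\theta|\le\sum_{g_i<0}\lambda_i|g_i|=\sum_{g_i\ge0}\lambda_ig_i.$$
The first two conditions in (4) then hold with $s=g-h$.

For $i\in J$ we have $t_i=h_i-(\theta-\beta)$ and $h_i<0$, whence
$$t_i^2-h_i^2\ge(\theta-\beta)^2.$$
If $g_i\ge0$, then $0\le h_i\le t_i-\beta$. Thus $t_i^2-h_i^2\ge0$ for every $i$. Moreover, an index with $t_i=\theta$ lies outside $J$ and satisfies
$$t_i^2-h_i^2\ge\theta^2-(\theta-\beta)^2.$$
Since $J$ is nonempty, summation gives the last condition in (4).

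*Step 3* Let $B$ be the matrix with columns $h_iv+\tilde b_i$. Then $B\lambda=0$, so $B=B\Pi$. By (4), we also have $\|B\|_F^2\le n-\theta^2$. Using $\sum_ia_i=0$, then $s\in\theta P$ and (3), we obtain
$$\sum_i\|a_i\|=\sum_i(b_i-\beta v)'a_i=v'As+\operatorname{tr}(B'A\Pi)\le\big(\theta+\sqrt{n-\theta^2}\,\big)R.$$
For $n\ge2$, the coefficient of $R$ is nondecreasing in $\theta\in[0,1]$. It is therefore at most $1+\sqrt{n-1}$. □

## 4 Separation theorems

### 4.1 Necessary and sufficient conditions

For $\eta\in Y_N$, define the planar set
$$V_\eta=\{(\rho(u),s)\mid(u,w)\in V,\ \sigma(u)<\infty,\ s\ge w+\eta'z(u)\}.$$
The closure and recession conditions of [11] become necessary and sufficient when they are imposed on this set.

**Proposition 1** (Arbitrary augmenting function) *Let $V$ meet the $w$-axis, let $\sigma$ be any augmenting function, and let $M$ be any subspace.*

(a) *The set $V$ and a point $(0,w_0)$ are strongly separated if and only if, for some $\eta\in Y_N$,*
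$$(0,w_0)\notin\operatorname{cl}V_\eta\qquad\text{and}\qquad(0,-1)\notin V_\eta^\infty.$$

(b) *Let $\{y_k\}$ be the sequence of Lemma 3, which does not depend on $V$. For each $\eta\in Y_N$ we have $y_k+\eta\in Y$ for large $k$, and*
$$d^*=\sup_{\eta\in Y_N,\ r\ge0}\ \inf_{(u,w)\in V}\{w+\eta'z(u)+r\rho(u)\}=\sup_{\eta\in Y_N}\liminf_{k\to\infty}d(y_k+\eta).\tag{5}$$

*Proof* Denote the infimum in (5) by $D(\eta,r)$.

*Step 1* Let $y\in Y$ have projection $\eta$ on $N$, and put $r_0=\|y-\eta\|$. Since $y-\eta$ is orthogonal to $E$,
$$|(y-\eta)'z|\le r_0\operatorname{dist}(z,E)\qquad\text{for all }z.$$
Hence $d(y)\le D(\eta,r_0)$. For $k\ge r_0$, (2) also gives $(y_k+\eta-y)'z\ge-1/k$ on $C$. By (1), $y_k+\eta-y\in Y$, and so $y_k+\eta\in Y$.

*Step 2* Fix $\eta\in Y_N$ and $r\ge0$. For all large $k$, (2) yields
$$D(\eta,r)-1/k\le d(y_k+\eta)\le d^*.$$
Together with Step 1, this proves (b).

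*Step 3* By (b), strong separation is equivalent to $D(\eta,r)>w_0$ for some $\eta$ and $r$. In that case $V_\eta$ lies in a half-plane $\{(t,s)\mid s+rt\ge\xi\}$ with $\xi>w_0$, which gives both conditions in (a).

Conversely, suppose that both conditions hold. Choose $\xi>w_0$ with $(0,\xi)\notin\operatorname{cl}V_\eta$. Since $\operatorname{cl}V_\eta$ extends upward in $s$, it contains no $(0,s)$ with $s\le\xi$. Lemma 1 gives $r$ with $D(\eta,r)\ge\xi$. □

Let us recover the theorem of [11]. For $M=\{0\}$ and $\sigma\ge0$, we have $E=N=\mathbb R^m\times\{0\}$, $Y_N=\{0\}$ and $\rho=\sigma$. Let Assumptions 1 and 2 hold, and let $(0,w_0)\notin\operatorname{cl}V$. Any sequence in $V_0$ has the form $(\sigma(u_k),s_k)$ with $(u_k^+,s_k)\in V$. If it converged to $(0,w_0)$, so would $(u_k^+,s_k)$. If $\lambda_k(\sigma(u_k),s_k)\to(0,-1)$ with $0\le\lambda_k\to0$, then $\sigma(\lambda_ku_k)\to0$ by convexity, so $\lambda_k(u_k^+,s_k)\to(0,-1)$. Both conclusions are excluded, so (a) applies.

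### 4.2 Separation at a given penalty parameter

From now on $M=\mathbb R^m$, and we write $\sigma_e(u)=\frac12(\sigma(u)+\sigma(-u))$.

**Assumption 3** The function $\sigma$ is convex and finite in a neighborhood of the origin.

Fix a modulus $\omega$ and a seminorm $|\cdot|$. We consider sets $V$ and scalars $\xi$ such that
$$w\ge\xi-\omega(|u|)\qquad\text{for all }(u,w)\in V.\tag{6}$$
By Lemma 2, every set satisfying Assumption 1 has such a bound, with $\xi=\bar w^*$ and the Euclidean norm. For $c>0$ and $\kappa\geq0$, define
$$\Gamma(c,\kappa)=\sup_{u\in\mathbb R^m}\{\omega(\kappa|u|)-c\sigma_e(u)\}\in[0,\infty].$$

**Proposition 2** (Finite penalty parameter) *Let Assumption 3 hold and let $c>0$. Put $\kappa=1+\sqrt m$ if the seminorm is Euclidean, and $\kappa=m+1$ otherwise.*

(a) *There is a vector $\mu(c)$ such that, for all $V$ and $\xi$ satisfying (6),*
$$d(\mu(c),c)\ge\xi-\Gamma(c,\kappa).$$
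*In particular, this pair strongly separates $V$ from every $(0,w_0)$ with $w_0<\xi-\Gamma(c,\kappa)$.*

(b) *For $V=\{(u,w)\mid w\ge\xi-\omega(|u|)\}$ and every $\mu$, we have $d(\mu,c)\le\xi-\Gamma(c,1)$.*

*Proof* (a) We may assume that $\Gamma(c,\kappa)<\infty$. Put $g(u)=c\sigma(u)-\omega(|u|)$. Consider a convex combination $\sum_{i=1}^{m+1}\lambda_iu_i=0$ of points of $\operatorname{dom}\sigma$. Lemma 5, with $n=m+1$ and $a_i=\lambda_iu_i$, gives $s\in P$ such that $v=\sum_i\lambda_is_iu_i$ satisfies
$$\sum_i\lambda_i|u_i|\le\kappa|v|.$$
Since $\omega$ is concave and nondecreasing, $\sum_i\lambda_i\omega(|u_i|)\le\omega(\kappa|v|)$.

Because $s\in P$, both representations
$$\pm v=\sum_i\lambda_i(1\pm s_i)u_i$$
are convex combinations. Applying the convexity of $\sigma$ to each and averaging, we get $\sigma_e(v)\le\sum_i\lambda_i\sigma(u_i)$. Therefore
$$\sum_i\lambda_ig(u_i)\ge c\sigma_e(v)-\omega(\kappa|v|)\ge-\Gamma(c,\kappa).$$

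By (F1), $(\operatorname{conv}g)(0)\ge-\Gamma(c,\kappa)$. The origin is interior to the domain of $\operatorname{conv}g$, so (F2) provides a subgradient $-\mu(c)$ there. Hence
$$c\sigma(u)+\mu(c)'u\ge\omega(|u|)-\Gamma(c,\kappa)\qquad\text{for all }u.$$
Adding (6) proves (a).

(b) Average the values of $w+c\sigma(u)+\mu'u$ at the two points $(\pm u,\xi-\omega(|u|))$, and take the infimum over $u$. □

For example, take $\omega(t)=Lt$ with $L>0$ and the Euclidean norm, and let $h(t)=\inf_{\|u\|=t}\sigma_e(u)$. By convexity, $h(t)/t$ is nonnegative and nondecreasing. To reach the level $\xi-\epsilon$ for all sets satisfying (6), it is therefore sufficient that
$$c\,h\Big(\frac{\epsilon}{(1+\sqrt m)L}\Big)\ge\epsilon,$$
and it is necessary that $c\,h(2\epsilon/L)\ge\epsilon$.

**Proposition 3** (Optimality of the constants) *Let $\omega(t)=t$ and $c=1$. In each case below, there are a real-valued $\sigma$ satisfying Assumption 2 and a set $V$ satisfying (6) with $\xi=w^*=0$ such that $\sup_\mu d(\mu,1)<-\Gamma(1,\kappa)$.*

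(a) *The norm is $\|\cdot\|$ and $0\le\kappa<1+\sqrt m$.*

(b) *The norm is the maximum norm and $0\le\kappa<m+1$.*

(c) *The norm is $\|\cdot\|$, $m\ge2$, and $0\le\kappa<1+\sqrt m-2/\sqrt m$. Here $V$ also satisfies Assumption 1.*

*Proof* Use the orthonormal basis $a_i=e_i$ in (a) and (b), and the orthonormal basis $a_i=e_i-\frac2m\mathbf 1$ in (c). For $\delta>0$, let
$$\sigma(u)=\delta\|u\|+2(m+1)\sum_{i=1}^m(-1-a_i'u)^+.$$
This function satisfies Assumption 2, and $\sigma_e(u)\ge(m+1)\sum_i(|a_i'u|-1)^+$. Truncating the coordinates $a_i'u$ to $[-1,1]$ shows that the norm of $u$ is at most $R+\sum_i(|a_i'u|-1)^+$, where $R=\sqrt m$ in (a) and (c), and $R=1$ in (b). Since $\kappa\le m+1$, it follows that $\Gamma(1,\kappa)\le\kappa R$.

Let $V=\operatorname{epi}(-\psi)$, where $\psi$ is the given norm in (a) and (b), and $\psi(u)=\|u^+\|$ in (c). The last set satisfies Assumption 1.

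Suppose that $d(\mu,1)>-\infty$. Evaluation along the ray through $a_i$ gives $\mu'a_i\ge\psi(a_i)-\delta$. Evaluation at $b=-\sum_ia_i$ then gives
$$-d(\mu,1)\ge\psi(b)+\sum_i\psi(a_i)-\delta(m+\sqrt m).$$
The quantity $\psi(b)+\sum_i\psi(a_i)$ equals $\sqrt m+m$ in (a) and $1+m$ in (b). In (c), where $b=\mathbf 1$, it equals $\sqrt m+m-2$. In each case it exceeds $\kappa R$, so a small $\delta$ gives the claim. □

## 5 Application to constrained optimization duality

### 5.1 The geometric dual value

Let $\sigma$ be real-valued and convex, so that $C=\operatorname{epi}\sigma$. Define its *flat set*
$$F=\{u\mid\sigma\text{ is affine on the segment }[-tu,u]\text{ for some }t>0\}.$$
A point $(u,\tau)$ lies in $E$ exactly when $\sigma(u)\le\tau\le-\sigma(-tu)/t$ for some $t>0$. Convexity gives $\sigma(u)\ge-\sigma(-tu)/t$, with equality exactly when $\sigma$ is affine on the segment. Thus $E=\{z(u)\mid u\in F\}$, and $F$ is closed and convex. Here are three examples:

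- For $\sigma(u)=u'Qu$ with $Q$ symmetric positive semidefinite, $F=\ker Q$.
- For $\sigma(u)=\max_iu_i$, the set $F$ is the line through $\mathbf 1$.
- For $\sigma(u)=\sum_i(|u_i|-\delta)^+$ with $\delta>0$, we have $F=[-\delta,\delta]^m$.

Put
$$W=\operatorname{cl}V\cap(F\times\mathbb R),\qquad K=V^\infty\cap(F^\infty\times\mathbb R).$$

**Assumption 4** We have $(0,1)\in K$, $K\cap(-K)=\{0\}$, and $\operatorname{cl}V+K\subset\operatorname{cl}V$.

When $F$ is bounded, this follows from Assumption 1, because then $K=\{0\}\times[0,\infty)$.

**Proposition 4** (Exact dual value) *Let $\sigma$ be real-valued and convex, and let Assumption 4 hold. Then*
$$d^*=\inf\{w\mid(0,w)\in\operatorname{conv}W\}.$$

*Proof* Denote the right-hand side by $w_F$.

*Step 1* Let $(0,w)=\sum_i\lambda_i(u_i,w_i)$ be a convex combination of points of $W$. Since $E$ is convex and lies in the graph of $\sigma$, we have $\sum_i\lambda_iz(u_i)=z(0)=0$. By continuity of $\sigma$, $d(y)\le w_i+y'z(u_i)$ for all $i$ and all $y\in Y$. Averaging shows that $d^*\le w_F$.

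*Step 2* For the converse, after a vertical translation it suffices to show that $w_F>0$ implies $d^*\ge0$. So assume $w_F>0$, and hence $0\notin\operatorname{conv}W$.

The inclusion $\operatorname{cl}V+K\subset\operatorname{cl}V$ implies $K+K\subset V^\infty$, so the closed cone $K$ is convex. We also have $W+K\subset W$ and $W^\infty\subset K$. As $W$ is closed and misses the origin, the set
$$Z=\{x/\|x\|\mid x\in W\cup K,\ x\ne0\}$$
is compact.

We claim that $0\notin\operatorname{conv}Z$. A vanishing positive combination of nonzero points of $K$ contradicts $K\cap(-K)=\{0\}$. One that involves points of $W$ gives, after scaling, $0\in\operatorname{conv}W+K\subset\operatorname{conv}W$. This proves the claim.

Consequently some linear function is positive on $Z$. Since $(0,1)\in Z$, we can write it as $w+\mu'u$.

*Step 3* There is $r\geq0$ such that $w+\mu'u+r\operatorname{dist}(u,F)\ge0$ on $V$. If not, choose $x_j=(u_j,w_j)\in V$ with
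$$w_j+\mu'u_j+j\operatorname{dist}(u_j,F)<0.$$
Any cluster point of $\{x_j\}$ lies in $W$. If there is none, then $\|x_j\|\to\infty$ and $\operatorname{dist}(u_j,F)/\|x_j\|\to0$, so $\{x_j/\|x_j\|\}$ has a cluster point in $K$. Either way we obtain a point of $Z$ with $w+\mu'u\le0$, a contradiction.

Since $\operatorname{dist}(u,F)\le\rho(u)$, Lemma 3 gives $d(y_k+(\mu,0))\ge-1/k$ for $k\ge r$. Hence $d^*\ge0$. □

For unbounded $F$, Assumption 1 cannot replace Assumption 4. Take $m=2$, $\sigma(u)=u_1^2$ and $V=\operatorname{epi}p$, where $p(u)=0$ for $u_1<1$ and $p(u)=-u_2^+$ for $u_1\ge1$. Then $w_F=0$. A finite value of $d$ would require both $\mu_2=0$ and $\mu_2\ge1$, so $d^*=-\infty$.

### 5.2 Constrained optimization duality

Let $f_0$ and the components of $f=(f_1,\dots,f_m)$ be real-valued functions on a set $X\subset\mathbb R^n$. Consider the problem
$$\text{minimize } f_0(x)\quad\text{subject to } x\in X,\ f(x)\le0,\tag{7}$$
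and assume that its optimal value $f^*$ is finite. Its primal function and augmented dual function are
$$p(u)=\inf_{x\in X,\ f(x)\le u}f_0(x),\qquad q(\mu,c)=\inf_{u\in\operatorname{dom}\sigma}\{p(u)+c\sigma(u)+\mu'u\}.$$
Let $q^*$ be the supremum of $q$ over $Y$, and let $\bar p$ be the lower semicontinuous hull of $p$. For $V=\operatorname{epi}p$, we have $w^*=f^*$, $d=q$ and $\operatorname{cl}V=\operatorname{epi}\bar p$.

**Proposition 5** (Augmented dual value) *Let $\sigma$ be real-valued and convex. Assume either that $F$ is bounded and $(0,-1)\notin(\operatorname{epi}p)^\infty$, or that $f_0,\dots,f_m$ are bounded below on $X$. Then*
$$q^*=\inf\Big\{\sum_i\lambda_i\bar p(u_i)\ \Big|\ u_i\in F,\ \lambda_i>0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iu_i=0\Big\},$$
*where the sums are finite.*

*Proof* Since $p$ is nonincreasing, $V+\mathbb R^{m+1}_+\subset V$. In the first case $K=\{0\}\times[0,\infty)$. In the second, $V$ lies in a translate of $\mathbb R^{m+1}_+$, so $K\subset\mathbb R^{m+1}_+$. Assumption 4 holds in both cases, and Proposition 4 applies. □

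For instance, suppose that the data are bounded below and $\sigma(u)=\max_iu_i$. Whatever the number of constraints, $q^*$ is then the value at $0$ of the convex hull of the one-variable function $t\mapsto\bar p(t\mathbf 1)$.

## 6 Application to penalty methods

The multiplier $\mu(c)$ of Proposition 2 depends on the problem only through the modulus. Thus $c\sigma(u)+\mu(c)'u$ is a penalty term that can be fixed in advance. We now determine its rate of convergence for Hölder moduli.

Fix $L>0$ and $0<\alpha\le1$. Let $\mathcal P$ be the class of problems (7) with $m$ constraints such that $p(u)\ge f^*-L\|u\|^\alpha$ for all $u$. The worst gap in this class is
$$G(c)=\sup_{\mathcal P}\Big(f^*-\sup_\mu q(\mu,c)\Big).$$

**Proposition 6** (Necessary and sufficient conditions for a convergence rate) *Let Assumption 3 hold, let $\beta>\alpha$, and put $\gamma=\alpha/(\beta-\alpha)$. The following are equivalent.*

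(a) *$G(c)=O(c^{-\gamma})$ as $c\to\infty$.*

(b) *For some $a>0$, we have $\sigma_e(u)\ge a\|u\|^\beta$ near the origin.*

(c) *There are multipliers $\mu(c)$, common to all problems in $\mathcal P$, such that $f^*-q(\mu(c),c)=O(c^{-\gamma})$ uniformly over $\mathcal P$.*

*Proof* Clearly (c) implies (a).

Assume (b) for $\|u\|\le\delta$, and apply Proposition 2 with $\omega(t)=Lt^\alpha$ and $\kappa=1+\sqrt m$. By convexity, $\sigma_e(u)\ge a\delta^{\beta-1}\|u\|$ for $\|u\|\ge\delta$. For large $c$, these points give no positive contribution to $\Gamma(c,\kappa)$. Hence
$$\Gamma(c,\kappa)\le\sup_{t\ge0}\{L\kappa^\alpha t^\alpha-cat^\beta\}=O(c^{-\gamma}),$$
which proves (c).

Assume (a), say $G(c)\le Bc^{-\gamma}$ for large $c$, with $B>0$. The problem with $X=\mathbb R^m$, $f(x)=x$ and $f_0(x)=-L\|x^+\|^\alpha$ belongs to $\mathcal P$ and has $p=f_0$. Averaging over $\pm u$ gives
$$G(c)\ge\frac L2\big(\|u^+\|^\alpha+\|(-u)^+\|^\alpha\big)-c\sigma_e(u)\ge\frac L2\|u\|^\alpha-c\sigma_e(u).$$
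For small $u\ne0$, choose $c$ with $Bc^{-\gamma}=L\|u\|^\alpha/4$. Then $\sigma_e(u)\ge L\|u\|^\alpha/(4c)$, which is a fixed positive multiple of $\|u\|^\beta$. □

The linear term can improve the rate even under Assumptions 1 and 2. Let $m=1$ and $p(u)=-\sqrt{u^+}$. Let $\sigma(u)=u^2$ for $u\le0$ and $\sigma(u)=u^l$ for $u\ge0$, where $l>2$. Proposition 6 gives a gap of order at most $c^{-1/3}$. If the multipliers stay bounded, evaluation at $u=(2c)^{-2/(2l-1)}$ shows that the gap is of order at least $c^{-1/(2l-1)}$. This applies in particular to the choice $\mu=0$ made in [11].

## 7 Conclusions

We characterized strong separation for arbitrary augmenting functions and arbitrary sets meeting the vertical axis. Only the component of the dual vector along the face $E$ has to be adapted to the problem. For real-valued convex augmenting functions and under Assumption 4, the dual problem convexifies the closure of $V$ over the flat set.

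For convex augmenting functions that are finite near the origin, we bounded the worst gap for a given concave modulus at every penalty parameter. The optimal constant in the Euclidean norm is $1+\sqrt m$. For the smaller class of sets satisfying Assumption 1, our results place the optimal constant between $1+\sqrt m-2/\sqrt m$ and $1+\sqrt m$; we have not determined its exact value.
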